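\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\muS}{\mu^{\mathrm{Sh}}}
\newcommand{\FS}{\mathcal{E}^{\text{F-Shap}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\artanh}{artanh}

\title{Faith-Shap Without Symmetry:\\ Dummy and Efficiency Determine the Shapley Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faith-Shap attributes a prediction to feature interactions by fitting a low-degree polynomial to a value function. Tsai, Yeh and Ravikumar proved that it is the only weighted least squares index satisfying the linearity, symmetry, dummy and efficiency axioms at all interaction orders. In this work, we show that much less is needed. With $d\ge5$ features, dummy and efficiency at any single order $\ell\le d-2$ already single out Faith-Shap, although each coalition is allowed its own weight. Both bounds are sharp, and we list the exceptional weights for $d=3,4$. The squared loss need not be assumed either. When each coalition has its own differentiable, strictly convex, superlinear loss and $\ell\le d-3$, the same two axioms hold exactly when the losses are the Shapley kernel times one common function, and linearity holds exactly when that function is quadratic. These results come from a complete classification of the weights compatible with the dummy axiom. Finally, we express Faith-Shap through discrete derivatives at every level, extending the known formula for the top level.
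\end{abstract}

\section{Introduction}

A common way to explain a prediction is to turn the model into a value function on sets of features and to fit a simple surrogate to that function. An affine surrogate, fitted by least squares with the Shapley kernel as weights, returns the Shapley value \cite{shapley,charnes,lundberg}. A surrogate of degree $\ell$ returns scores for interactions of up to $\ell$ features. The scores depend on how coalitions are weighted and on how errors are penalized, so both choices need a justification.

Tsai, Yeh and Ravikumar \cite{tyr} gave an axiomatic justification of the weights. Their main theorem says that exactly one weighted least squares index, Faith-Shap, satisfies the interaction versions of linearity, symmetry, dummy and efficiency. Three features of this theorem limit its reach. First, symmetry is used at the outset to reduce $2^d$ unknown weights to $d+1$. The theorem is therefore silent about weights that reflect word order, pixel adjacency or feature groups. Second, its proof applies the axioms at the two orders $\ell=1$ and $\ell=d-1$, so it does not constrain a method designed only for, say, pairwise interactions. Third, the squared loss is assumed.

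In this work, we remove all three restrictions. The main step is to understand the dummy axiom by itself. We show that, at any one order $\ell\le d-2$, it is equivalent to a local property of the weights: the conditional probability that a feature is present must be affine in the other features. We then find all weights with this property. They are products of Ising chains and cycles, P\'olya urns, and two exceptional families on three and four features. When $d\ge5$, efficiency eliminates all of them except the Shapley kernel, and symmetry becomes a conclusion. For general losses, we show that the dummy axiom makes the losses of different coalitions proportional, and that linearity makes them quadratic. We also complete the second half of the theorem of \cite{tyr}, which writes only the top level of Faith-Shap in terms of discrete derivatives, by giving such a formula for every level.

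\section{Preliminaries}

\subsection{Notations}

Unless stated otherwise, $d\ge3$. A value function is a map $v:2^{[d]}\to\R$, and we write $S\cup i$ for $S\cup\{i\}$. Feature $i$ is a \emph{dummy} of $v$ if $v(S\cup i)=v(S)$ for all $S$. An interaction index of maximum order $\ell\in[d]$ assigns to $v$ a vector $\E(v,\ell)=(\E_T(v,\ell))_{|T|\le\ell}$. We put $\chi(S)=(-1)^{|S|}$, and we let $\sigma_i(S)$ be $1$ if $i\in S$ and $-1$ otherwise.

\subsection{Definitions}

The unanimity game $v_T$ is the indicator of the supersets of $T$. Every value function has a unique expansion $v=\sum_T a(v,T)v_T$, whose coefficients form its M\"obius transform. For disjoint $S$ and $T$, the discrete derivative is
\[
\Delta_Sv(T)=\sum_{U\subseteq S}(-1)^{|S|-|U|}v(T\cup U).
\]
The multilinear extension \cite{owen} of $v$ is
\begin{equation}\label{eq:mle}
g(x)=\sum_{T}v(T)\prod_{i\in T}x_i\prod_{i\notin T}(1-x_i)=\sum_Ta(v,T)\prod_{i\in T}x_i ,
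\end{equation}
and $\Delta_Sg$ is its mixed partial derivative in the variables indexed by $S$.

\section{Background: Axioms and the Faith-Shap Theorem}

We state the axioms of \cite{tyr} for one fixed order $\ell$. In that paper they are imposed for all $\ell\in[d]$ simultaneously.

\begin{axiom}[Linearity]
The map $v\mapsto\E(v,\ell)$ is linear.
\end{axiom}
\begin{axiom}[Symmetry]
If exchanging $i$ and $j$ leaves $v$ unchanged, then $\E_{T\cup i}(v,\ell)=\E_{T\cup j}(v,\ell)$ whenever $i,j\notin T$ and $|T|<\ell$.
\end{axiom}
\begin{axiom}[Dummy]
If $T$ contains a dummy of $v$, then $\E_T(v,\ell)=0$.
\end{axiom}
\begin{axiom}[Efficiency]
For every $v$, we have $\E_\emptyset(v,\ell)=v(\emptyset)$ and $\sum_{|T|\le\ell}\E_T(v,\ell)=v([d])$.
\end{axiom}

A \emph{proper weighting function} is a map $\mu:2^{[d]}\to(0,\infty]$ that is finite except possibly at $\emptyset$ and $[d]$. Its \emph{Faith-Interaction index} minimizes
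\[
\sum_{S\subseteq[d]}\mu(S)\Big(v(S)-\sum_{T\subseteq S,\,|T|\le\ell}\E_T\Big)^2,
\]
where an infinite weight stands for an equality constraint. \emph{Faith-Shap} is the index of the \emph{Shapley kernel}, which up to an irrelevant constant factor is
\[
\muS(S)=(|S|-1)!\,(d-|S|-1)!\quad(0<|S|<d),\qquad \muS(\emptyset)=\muS([d])=\infty .
\]
Theorem 19 of \cite{tyr} states that no other Faith-Interaction index satisfies the four axioms at all orders. It also gives, with $s=|S|$,
\begin{equation}\label{eq:mobius}
\FS_S(v,\ell)=a(v,S)+(-1)^{\ell-s}\frac{s}{\ell+s}\binom{\ell}{s}\sum_{R\supset S,\,|R|>\ell}\frac{\binom{|R|-1}{\ell}}{\binom{|R|+\ell-1}{\ell+s}}\,a(v,R).
\end{equation}
We use Eqn.~\eqref{eq:mobius} only for Theorem~\ref{thm:formula}. Our characterization results, compared with that of \cite{tyr} in Table~\ref{tab}, are proved from the definitions.

\begin{table}[ht]
\centering\small
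\begin{tabular}{|l|l|l|l|l|}
\hline
Result & Losses & Axioms assumed & Orders & Conclusion\\
\hline\hline
\cite[Theorem 19]{tyr} & squared & all four & all & Faith-Shap\\
Theorem~\ref{thm:main}(i) & squared & dummy, efficiency & one $\ell\le d-2$ & Faith-Shap\\
Theorem~\ref{thm:main}(ii) & general & dummy, efficiency, linearity & one $\ell\le d-2$ & Faith-Shap\\
Theorem~\ref{thm:main}(iii) & general & dummy, efficiency & one $\ell\le d-3$ & Shapley kernel\\
\hline
\end{tabular}
\caption{Hypotheses of the characterizations. The last three rows require $d\ge5$.}
\label{tab}
\end{table}

\section{Faith-Interaction Indices with General Losses}

In this section, we let each coalition penalize its approximation error in its own way.

\begin{definition}[Loss family]
A \emph{loss function} is a differentiable $L:\R\to\R$ with $L(0)=L'(0)=0$ whose derivative is an increasing bijection of $\R$. A \emph{loss family} assigns a loss function $L_S$ to each $S\subseteq[d]$, except that either or both of $\emptyset$ and $[d]$ may instead be declared \emph{constrained}. The family is \emph{weighted by} a proper weighting function $\mu$ if $L_S=\mu(S)L$ for a single loss function $L$, the constrained coalitions being those of infinite weight.
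\end{definition}

\begin{definition}[Index of a loss family]
The index of a loss family is
\begin{equation}\label{eq:index}
\E(v,\ell)=\argmin_{\E}\sum_{S\text{ unconstrained}}L_S\big(v(S)-f_\E(S)\big),\qquad f_\E=\sum_{|T|\le\ell}\E_Tv_T,
\end{equation}
subject to $f_\E(S)=v(S)$ for constrained $S$. We call the optimal $f_\E$ the \emph{fit} of $v$, and $v-f_\E$ its \emph{residual}.
\end{definition}

The feasible set is a nonempty affine space because $\ell\ge1$. The objective is strictly convex and coercive on it, so the minimizer exists and is unique. The choice $L_S(t)=\mu(S)t^2$ gives the Faith-Interaction indices.

\subsection{Axiomatic Characterization}

We take the axioms one at a time. Linearity turns out to be equivalent to the use of least squares.

\begin{proposition}\label{pro:linear}
Let $1\le\ell\le d-2$. The index of a loss family satisfies linearity at order $\ell$ if and only if $L_S(t)=\mu(S)t^2$ for a proper weighting function $\mu$.
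\end{proposition}

The dummy axiom prevents coalitions from using losses of different shapes.

\begin{proposition}\label{pro:common}
Let $1\le\ell\le d-3$. If the index of a loss family satisfies the dummy axiom at order $\ell$, then the family is weighted by some $\mu$.
\end{proposition}

To describe the effect of this axiom on $\mu$, we define for $S\subseteq[d]\setminus i$
\[
\pi_i(S)=\frac{\mu(S\cup i)}{\mu(S)+\mu(S\cup i)},\qquad b_i(S)=2\pi_i(S)-1,
\]
with $\pi_i(S)=0$ if $\mu(S)=\infty$ and $\pi_i(S)=1$ if $\mu(S\cup i)=\infty$. If $\mu$ is a probability distribution, then $b_i$ is the conditional mean of $\sigma_i$ given the other features.

\begin{proposition}\label{pro:affine}
Let $1\le\ell\le d-2$. The index of a family weighted by $\mu$ satisfies the dummy axiom at order $\ell$ if and only if each $b_i$ is an affine function of $(\sigma_j)_{j\ne i}$.
\end{proposition}

This condition involves neither $\ell$ nor $L$. It does not make the $b_i$ independent of one another, since they must come from a single $\mu$. The next theorem lists all the possibilities.

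\begin{theorem}[Classification of dummy weights]\label{thm:class}
Let $d\ge4$ and $1\le\ell\le d-2$. The index of a family weighted by $\mu$ satisfies the dummy axiom at order $\ell$ if and only if $[d]$ can be partitioned into blocks $C$, on each of which $(b_i)_{i\in C}$ has one of the following forms. Each block has its own real parameters, and $\varepsilon_i\in\{-1,1\}$.
\begin{enumerate}
\item[(a)] \emph{Ising chain or cycle.} The block is arranged in a path (possibly a single feature) or a cycle, and
\[
b_i=\tanh\Big(J_{i0}+\sum_{j\text{ adjacent to }i}J_{ij}\sigma_j\Big),
\]
where $J_{ij}=J_{ji}$, and $J_{i0}=0$ whenever $i$ has two neighbors.
\item[(b)] \emph{P\'olya urn.} $b_i=\varepsilon_i\big(c_0+c\sum_{j\in C\setminus i}\varepsilon_j\sigma_j\big)$.
\item[(c)] \emph{Triple.} $|C|=3$ and, for $\{i,j,k\}=C$,
\[
\tau_ib_i=c_i\eta+c_k\tau_j\sigma_j+c_j\tau_k\sigma_k,\qquad\text{where }\ \tau_i>0,\quad\tau_i^2=\eta^2+\theta(1-c_i^2).
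\]
\item[(d)] \emph{Quadruple.} $|C|=4$ and $b_i=\varepsilon_i\sum_{j\in C\setminus i}c_{ij}\varepsilon_j\sigma_j$, where $c_{ij}=c_{ji}=c_{kk'}$ for $\{i,j,k,k'\}=C$.
\end{enumerate}
Every such system with values in $(-1,1)$ comes from a finite $\mu$, which is unique up to scale and is a product over the blocks. If $d\ge5$, the dummy axiom holds, and $\mu$ takes the value $\infty$, then $\mu(S)$ depends only on $|S|$.
\end{theorem}

The product weights of \cite[Proposition 15]{tyr} are the case of singleton blocks. The symmetric two-parameter family of \cite[Theorem 16]{tyr} is the case of one block of type (b) with equal signs.

\paragraph{Adding efficiency:} The following statement extends \cite[Proposition 18]{tyr} to general losses and a single order.

\begin{proposition}\label{pro:eff}
Let $1\le\ell\le d-1$. The index of a loss family satisfies efficiency at order $\ell$ if and only if both $\emptyset$ and $[d]$ are constrained.
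\end{proposition}

Together these results yield our main theorem.

\begin{theorem}[Faith-Shap without symmetry]\label{thm:main}
Let $d\ge5$, fix one order $1\le\ell\le d-2$, and impose the axioms at that order only.
\begin{enumerate}
\item[(i)] A Faith-Interaction index satisfies dummy and efficiency if and only if $\mu\propto\muS$. Hence Faith-Shap is the only such index.
\item[(ii)] The index of an arbitrary loss family satisfies linearity, dummy and efficiency if and only if $L_S(t)=c\,\muS(S)t^2$ for a constant $c>0$. Again, Faith-Shap is the only such index.
\item[(iii)] If $\ell\le d-3$, the index of an arbitrary loss family satisfies dummy and efficiency if and only if $L_S=\muS(S)L$ for a single loss function $L$. The same holds for $\ell=d-2$ among weighted families.
\end{enumerate}
In each case the index then satisfies symmetry, dummy and efficiency at every order.
\end{theorem}

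Thus, with five or more features, any adaptation of the regression weights to the structure of the input must give up dummy or efficiency. Theorem~\ref{thm:class} says exactly which adaptations remain available if efficiency is given up.

\section{Contrasting Faith-Shap with the Exceptional Indices}

In this section, we show that neither $d\ge5$ nor $\ell\le d-2$ can be relaxed in Theorem~\ref{thm:main}.

\begin{theorem}[Three and four features]\label{thm:small}
Let $d\in\{3,4\}$ and $1\le\ell\le d-2$. The index of a family weighted by $\mu$ satisfies dummy and efficiency at order $\ell$ if and only if $\mu(\emptyset)=\mu([d])=\infty$ and the following holds.
\begin{itemize}
\item For $d=3$: $\mu(S)=\mu([3]\setminus S)$ for all $S$.
\item For $d=4$: there are $c_1,c_2,c_3>0$ with sum $1$ such that, up to scale, $\mu(S)=1$ for $|S|\in\{1,3\}$, and $\mu(\{i,4\})=\mu(\{j,k\})=c_i/(1-c_i)$ for $\{i,j,k\}=\{1,2,3\}$.
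\end{itemize}
\end{theorem}

\subsection{Examples}

\paragraph{Example 1:} Take the weights above for $d=4$, the squared loss, and $v=v_{\{1,2,3\}}$. Feature $4$ is a dummy, so we may merge $S$ with $S\cup4$. This leaves a problem on three features in which $\{i\}$ and $\{j,k\}$ both have weight $1/(1-c_i)$. For $\ell=1$ we minimize $\sum_i(\E_i^2+(1-\E_i)^2)/(1-c_i)$ subject to $\sum_i\E_i=1$. For $\ell=2$, Lemma~\ref{lem:residual} shows that the residual is $\lambda(1-c_i)$ at $\{i\}$ and $-\lambda(1-c_i)$ at $\{j,k\}$. Its top M\"obius coefficient $4\lambda$ must equal $1$. We obtain
\[
\E_{\{i\}}(v,1)=\frac{1+c_i}{4},\qquad \E_{\{i\}}(v,2)=-\frac{1-c_i}{4}\qquad(i=1,2,3).
\]
These agree with the Faith-Shap values $1/3$ and $-1/6$ only when $c_1=c_2=c_3=1/3$. The merged weights give a counterexample for $d=3$ as well.

\paragraph{Example 2:} Let $\ell\ge d-1$. A value function with a dummy is fitted exactly, so every loss family satisfies the dummy axiom. For $\ell=d-1$, the squared loss and $\mu(\emptyset)=\mu([d])=\infty$, Lemma~\ref{lem:residual} gives $\E_{\{i\}}(v_{[d]},d-1)=\lambda/\mu(\{i\})$ with $\lambda\ne0$. Symmetry therefore fails as soon as two singletons have different weights.

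\paragraph{Example 3:} For $p>1$, the losses $\muS(S)|t|^p$ give an index satisfying symmetry, dummy and efficiency at every order. By Proposition~\ref{pro:linear}, it is nonlinear when $p\ne2$ and $\ell\le d-2$. So linearity cannot be dropped from Theorem~\ref{thm:main}(ii).

\section{Algebraic Properties of Faith-Shap}

For $|S|=\ell$, Tsai et al.\ write $\FS_S$ as an average of discrete derivatives and as a beta integral along the diagonal of the cube. A footnote in their appendix reports that they did not find discrete-derivative expressions for general $|S|$. These are obtained by multiplying a beta density by a Jacobi polynomial $P_n^{(\alpha,\beta)}$.

\begin{theorem}[All levels of Faith-Shap]\label{thm:formula}
For $1\le s=|S|\le\ell\le d$,
\[
\FS_S(v,\ell)=\int_0^1\Delta_Sg(x,\dots,x)\,\kappa_{\ell,s}(x)\,dx=\sum_{T\subseteq[d]\setminus S}p^{\ell,s}_{|T|}\,\Delta_Sv(T),
\]
where, with $C_{\ell,s}=\frac{(\ell+s-1)!}{(s-1)!\,(\ell-1)!}$,
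\begin{align*}
\kappa_{\ell,s}(x)&=C_{\ell,s}\,x^{s-1}(1-x)^{s-1}P^{(s,s-1)}_{\ell-s}(1-2x),\\
p^{\ell,s}_t&=\frac{C_{\ell,s}}{(d+\ell-1)!}\sum_{j=0}^{\ell-s}(-1)^j\binom{\ell}{s+j}\binom{\ell-1}{j}(s+t+j-1)!\,(d+\ell-s-t-j-1)!.
\end{align*}
\end{theorem}

The case $s=\ell$ is the formula of \cite{tyr}. For $s=\ell-1$ we recover the expression in their footnote, after correcting it by the factor $-(2\ell-2)$. For instance, the singleton scores of pairwise Faith-Shap use the signed density $\kappa_{2,1}(x)=4-6x$, where the Shapley value uses the density $1$.

\section{Related work}

\paragraph{Least squares in cooperative game theory:} The regression form of the Shapley value is due to Charnes et al.\ \cite{charnes}. Symmetric weights are studied in \cite{ruiz,ding}, and higher-order approximation under uniform and product weights in \cite{hammer,gmr,marichal}. Linearity, dummy and efficiency alone do not imply symmetry, as random order values show \cite{weber}. Faigle and Grabisch \cite{faigle} show that every linear value solves a least squares problem of a sufficiently general kind. The coalition-by-coalition form of Eqn.~\eqref{eq:index} is therefore essential to Theorem~\ref{thm:main}. The closest earlier work is \cite{tyr}. We take from it the framework and the device of merging $S$ with $S\cup i$, which it uses to verify the dummy axiom for particular weights.

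\paragraph{Later work on Faith-Shap:} Fumagalli et al.\ \cite{shapiq} recall the four-axiom characterization and develop sampling estimators. PolySHAP \cite{polyshap} recovers Shapley values from polynomial regression with the Shapley kernel. The tree algorithms of \cite{thies,retry} compute Faith-Shap from the M\"obius form \eqref{eq:mobius}. We are not aware of earlier work that removes the symmetry axiom or the squared loss from the characterization.

\paragraph{Affine conditional means:} The linearity of conditional means in the one-dimensional Ising model underlies Glauber's solution of its dynamics \cite{glauber} and its connection with the noisy voter model \cite{cox}. Linear structure in Ising cycles is also studied in \cite{marchetti}. Among exchangeable binary sequences, independent and P\'olya sequences are singled out by a related orthogonality property \cite{eldakkak}. Two of our tools are standard. One is the compatibility condition for conditional distributions \cite{besag}. The other is the differencing argument behind the Darmois--Skitovich theorem \cite{klr}.

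\section{Conclusion}

For $d\ge5$, dummy and efficiency select the Shapley kernel, linearity selects the squared loss, and symmetry follows. It is enough to impose these axioms at one order $\ell\le d-2$. Two cases are not settled here. At the order $\ell=d-2$, we have not classified loss families that are not weighted; by Proposition~\ref{pro:linear}, their indices are all nonlinear. Our arguments also exclude losses that are nondifferentiable or have bounded derivative.

\appendix

\section{Organization}

Appendix~\ref{app:aux} describes the residuals of Eqn.~\eqref{eq:index} and translates the dummy axiom into a condition on them. Appendix~\ref{app:props} proves the propositions, and Appendix~\ref{app:thms} proves the theorems.

\section{Auxiliary Theoretical Results}\label{app:aux}

Let $V_k=\operatorname{span}\{v_T:|T|\le k\}$. Let $V_k^i$ consist of the members of $V_k$ for which $i$ is a dummy; we identify these with functions on $2^{[d]\setminus i}$. The products $\sigma_A=\prod_{j\in A}\sigma_j$ form an orthogonal basis for the unweighted inner product, and those with $|A|\le k$ span $V_k$. Since $\chi\sigma_A=\pm\sigma_{[d]\setminus A}$,
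\begin{equation}\label{eq:perp}
V_\ell^\perp=\chi V_m,\qquad m:=d-\ell-1.
\end{equation}
For unconstrained $S$, put $\varphi_S=L_S'$ and $\psi_S=\varphi_S^{-1}$. Both are increasing bijections of $\R$ that fix $0$, and so they are continuous. For constrained $S$, put $\psi_S\equiv0$. For a set function $q$, define
\[
(\Psi q)(S)=\psi_S\big(\chi(S)q(S)\big).
\]

\begin{lemma}\label{lem:residual}
Let $d\ge2$ and $1\le\ell\le d-1$. A function $f\in V_\ell$ is the fit of $v$ if and only if $v-f=\Psi q$ for some $q\in V_m$.
\end{lemma}

\begin{proof}
The objective is convex and differentiable and the constraints are affine, so the Lagrange conditions are necessary and sufficient. With $r=v-f$, they say two things: $r$ vanishes on constrained coalitions, and some $y\in V_\ell^\perp$ satisfies $y(S)=\varphi_S(r(S))$ for all unconstrained $S$. The remaining values of $y$ are the multipliers. Equivalently, $r(S)=\psi_S(y(S))$ for all $S$. Now apply Eqn.~\eqref{eq:perp}.
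\end{proof}

Fix $i$. For $S\subseteq[d]\setminus i$, call the pair $(S,S\cup i)$ \emph{free} if neither member is constrained, and define
\[
\gamma_{i,S}=\begin{cases}
\varphi_{S\cup i}\circ(\varphi_S+\varphi_{S\cup i})^{-1}&\text{if the pair is free},\\
0&\text{if $S$ is constrained},\\
\mathrm{id}&\text{if $S\cup i$ is constrained}.
\end{cases}
\]
For a function $h$ on $2^{[d]\setminus i}$, put $(G_ih)(S)=\chi(S)\,\gamma_{i,S}(\chi(S)h(S))$.

\begin{lemma}\label{lem:dummy}
Let $1\le\ell\le d-2$. The dummy axiom holds at order $\ell$ if and only if $G_i(V^i_{m-1})\subseteq V^i_m$ for every $i$.
\end{lemma}

\begin{proof}
The axiom says that the fit of $v$ lies in $V_\ell^i$ whenever $i$ is a dummy of $v$. For such $v$, minimizing over $V_\ell^i$ alone is a problem of the form \eqref{eq:index} on $[d]\setminus i$. Its losses are $L_S+L_{S\cup i}$ on free pairs, and the other pairs are constrained. We call its solution the \emph{reduced fit}. By Lemma~\ref{lem:residual} on $d-1$ features, $f\in V_\ell^i$ is the reduced fit if and only if $v-f=\Psi_ih$ for some $h\in V_{m-1}^i$. Here $\Psi_ih$ equals $(\varphi_S+\varphi_{S\cup i})^{-1}(\chi(S)h(S))$ on both members of a free pair, and $0$ on the other pairs.

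Every set function $q$ corresponds to a unique pair $(h,u)$ of functions on $2^{[d]\setminus i}$ through
\[
q(S)=h(S)-u(S),\qquad q(S\cup i)=-u(S).
\]
Since $q=(h-u)-v_{\{i\}}h$, we have $q\in V_m$ if and only if $h\in V^i_{m-1}$ and $u\in V_m^i$. In each of the three cases defining $\gamma_{i,S}$,
\[
\psi_S(y_0)=\psi_{S\cup i}(y_1)\iff y_1=\gamma_{i,S}(y_0+y_1).
\]
The common value is then $(\varphi_S+\varphi_{S\cup i})^{-1}(y_0+y_1)$ on a free pair and $0$ otherwise. Taking $y_0=\chi(S)(h(S)-u(S))$ and $y_1=\chi(S)u(S)$, we get
\begin{equation}\label{eq:split}
i\text{ is a dummy of }\Psi q\iff u=G_ih,\qquad\text{and in that case }\Psi q=\Psi_ih .
\end{equation}

\emph{Sufficiency.} Let $i$ be a dummy of $v$ and let $f$ be the reduced fit, so that $v-f=\Psi_ih$ with $h\in V^i_{m-1}$. By hypothesis the function $q$ corresponding to $(h,G_ih)$ lies in $V_m$, and $v-f=\Psi q$ by Eqn.~\eqref{eq:split}. Hence $f$ is the fit of $v$.

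\emph{Necessity.} Let $h\in V^i_{m-1}$ and $v=\Psi_ih$, so that the reduced fit of $v$ is $0$. By the axiom the fit of $v$ lies in $V_\ell^i$, so it is also $0$. Thus $v=\Psi q'$ for some $q'\in V_m$, corresponding to a pair $(h',u')$. Eqn.~\eqref{eq:split} gives $G_ih'=u'\in V^i_m$ and $\Psi_ih'=\Psi_ih$. The latter shows that $\chi(h-h')$ is supported on $\{\emptyset,[d]\setminus i\}$. By Eqn.~\eqref{eq:perp} on $d-1$ features, $\chi(h-h')$ is orthogonal to $V^i_\ell$, and in particular to $1$ and to $v_{\{j\}}$ for $j\ne i$. It is therefore zero, and $G_ih=G_ih'\in V_m^i$.
\end{proof}

The last lemma is classical \cite{klr}; we include its short proof.

\begin{lemma}\label{lem:poly}
Let $\lambda_1,\dots,\lambda_n$ be nonzero, pairwise nonproportional linear forms on a real vector space. If continuous functions $F_j:\R\to\R$ satisfy $\sum_jF_j(\lambda_j(x))=0$ for all $x$, then each $F_j$ is a polynomial.
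\end{lemma}

\begin{proof}
We treat $F_1$. For $j\ge2$, choose $x_j$ with $\lambda_j(x_j)=0$ and $\lambda_1(x_j)=1$. A finite difference with step $t_jx_j$ annihilates the $j$th term. Applying all of them shows that the iterated difference of $F_1$ with arbitrary steps $t_2,\dots,t_n$ vanishes identically. Fr\'echet's theorem \cite{frechet} states that a continuous function with this property is a polynomial.
\end{proof}

We will use two elementary facts. First, evaluations at distinct coalitions are nonzero and nonproportional forms on $V_1$. Second, for $d\ge3$ the free pairs connect all unconstrained coalitions: each of them is linked to a singleton, and two singletons are linked through their union.

\section{Proof of Propositions}\label{app:props}

\subsection{Proof of Proposition \ref{pro:linear}}

If the losses are quadratic, then $\Psi$ is linear, and the index is linear by Lemma~\ref{lem:residual}.

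Conversely, suppose the index is linear. By Lemma~\ref{lem:residual} its kernel is $K=\Psi(V_m)$, so $K$ is a linear subspace. Note that $m\ge1$. Fix an unconstrained $S$. The indicator vectors of $S$ and of the constrained coalitions are affinely independent, so some $e\in V_1$ has $e(S)=1$ and vanishes on the constrained coalitions. By Eqn.~\eqref{eq:perp},
\begin{equation}\label{eq:phi}
\sum_{T\text{ unconstrained}}e(T)\,\varphi_T(r(T))=0\qquad\text{for all }r\in K.
\end{equation}
For distinct unconstrained $T,T'$ there is $q\in V_1$ with $q(T)=0\ne q(T')$, and then $r=\Psi q$ has $r(T)=0\ne r(T')$. The forms $r\mapsto r(T)$ on $K$ are therefore nonzero and pairwise nonproportional. Lemma~\ref{lem:poly} shows that $\varphi_S$ is a polynomial.

Eqn.~\eqref{eq:phi} also shows that the function equal to $1$ at $S$ and $0$ elsewhere is not in $K$. Hence some $e'\in K^\perp$ has $e'(S)\ne0$, and
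\[
\sum_Te'(T)\,\psi_T(\chi(T)q(T))=0\qquad\text{for all }q\in V_1 .
\]
By Lemma~\ref{lem:poly}, $\psi_S$ is a polynomial too. Mutually inverse polynomials have degree one. Since $L_S(0)=L_S'(0)=0$, the loss $L_S$ is a positive multiple of $t^2$. \qed

\subsection{Proof of Proposition \ref{pro:common}}

Here $2\le m\le d-2$. On $2^{[d]\setminus i}$, the function $\chi$ is orthogonal to $V^i_m$. Lemma~\ref{lem:dummy} therefore gives
\[
\sum_{S\subseteq[d]\setminus i}\gamma_{i,S}\big(\chi(S)h(S)\big)=0\qquad\text{for all }h\in V_1^i .
\]
By Lemma~\ref{lem:poly}, every $\gamma_{i,S}$ is a polynomial. On a free pair, both $\gamma_{i,S}$ and $\mathrm{id}-\gamma_{i,S}=\varphi_S\circ(\varphi_S+\varphi_{S\cup i})^{-1}$ are strictly increasing and vanish at $0$. So $|\gamma_{i,S}(t)|\le|t|$, and $\gamma_{i,S}(t)=pt$ for some $0<p<1$. This means $(1-p)\varphi_{S\cup i}=p\varphi_S$, so $L_{S\cup i}$ is a positive multiple of $L_S$. The free pairs connect the unconstrained coalitions, so all losses are positive multiples of one of them. \qed

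\subsection{Proof of Proposition \ref{pro:affine}}

For a weighted family, $\gamma_{i,S}(t)=\pi_i(S)t$, so $G_i$ is multiplication by $\pi_i$. By Lemma~\ref{lem:dummy}, we must show that $\pi_iV^i_{m-1}\subseteq V^i_m$ if and only if $\pi_i\in V_1^i$, where $1\le m\le d-2$. Sufficiency is clear.

Suppose the expansion of $\pi_i$ has a nonzero coefficient at $\sigma_A$ with $|A|\ge2$. Choose $B\subseteq[d]\setminus(A\cup i)$ of size $\min(m-1,\,d-1-|A|)$. Then $\sigma_B\in V^i_{m-1}$, and $\pi_i\sigma_B$ has a nonzero coefficient at $\sigma_{A\cup B}$. Since $|A\cup B|=\min(|A|+m-1,\,d-1)\ge m+1$, we have $\pi_i\sigma_B\notin V^i_m$. \qed

\subsection{Proof of Proposition \ref{pro:eff}}

Efficiency says that every residual vanishes at $\emptyset$ and $[d]$, which is true if both are constrained. Conversely, take $q\equiv1\in V_m$. By Lemma~\ref{lem:residual}, $\Psi q$ is its own residual, and it is nonzero at every unconstrained coalition. \qed

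\section{Proof of Theorems}\label{app:thms}

\subsection{Proof of Theorem \ref{thm:class}}

\subsubsection{Sufficient Condition}

The forms (b), (c) and (d) are affine. In (a), $b_i$ is either a function of at most one sign or an odd function of two signs, and such functions are affine. Proposition~\ref{pro:affine} gives the dummy axiom.

\subsubsection{Necessary Condition}

By Proposition~\ref{pro:affine} we may write $b_i=\sum_{k\ne i}w_{ik}\sigma_k$, where $\sigma_0\equiv1$. Throughout, $i$ and $j$ are distinct elements of $[d]$, while $k$ and $k'$ range over $\{0,\dots,d\}$.

\paragraph{Step 1: bounds.} For $S\subseteq[d]\setminus\{i,j\}$ we have $2w_{ij}=b_i(S\cup j)-b_i(S)$. Also $|b_i|\le1$, with equality possible only at $\emptyset$ and $[d]\setminus i$. These two sets differ in more than one element, so $|w_{ij}|<1$. Taking $S=\emptyset$ or $S=[d]\setminus\{i,j\}$ shows further that
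\begin{equation}\label{eq:positive}
\text{if $\mu$ takes the value $\infty$, then $w_{ij}>0$ for all distinct $i,j\in[d]$.}
\end{equation}

\paragraph{Step 2: symmetrization.} Let $\langle f,f'\rangle=\sum_{\mu(S)<\infty}\mu(S)f(S)f'(S)$ and $e_i=\sigma_i-b_i$. The function $e_i$ vanishes on constrained coalitions. It is nonzero on free pairs $(S,S\cup i)$, so $\|e_i\|>0$. On such a pair,
\[
\mu(S)e_i(S)+\mu(S\cup i)e_i(S\cup i)=0.
\]
Hence $e_i$ is orthogonal to every function that has $i$ as a dummy and vanishes on constrained coalitions. One such function is $e_j+w_{ji}e_i$. It follows that
\[
w_{ji}\|e_i\|^2=-\langle e_i,e_j\rangle=w_{ij}\|e_j\|^2 .
\]
Put $\tau_i=1/\|e_i\|$, $\tau_0=1$ and $z_k=\tau_k^2$, and define $M$ by
\begin{equation}\label{eq:M}
w_{ik}=M_{ik}\tau_k/\tau_i .
\end{equation}
Then $M_{ij}=M_{ji}$ and $M_{ij}^2=w_{ij}w_{ji}<1$.

\paragraph{Step 3: compatibility.} For $S\subseteq[d]\setminus\{i,j\}$, we can compute $\mu(S\cup\{i,j\})/\mu(S)$ by adding $i$ and $j$ in either order. This gives
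\begin{equation}\label{eq:square}
\begin{split}
&\pi_i(S)\,\pi_j(S\cup i)\,(1-\pi_j(S))\,(1-\pi_i(S\cup j))\\
&\qquad=\pi_j(S)\,\pi_i(S\cup j)\,(1-\pi_i(S))\,(1-\pi_j(S\cup i)).
\end{split}
\end{equation}
If $S$ or $S\cup\{i,j\}$ is constrained, both sides vanish, so the identity holds for all such $S$. Write $b_i=\alpha+w_{ij}\sigma_j$ and $b_j=\beta+w_{ji}\sigma_i$. Eqn.~\eqref{eq:square} becomes
\[
\big((1-w_{ij})^2-\alpha^2\big)\big((1+w_{ji})^2-\beta^2\big)=\big((1-w_{ji})^2-\beta^2\big)\big((1+w_{ij})^2-\alpha^2\big),
\]
which simplifies to $w_{ji}(1+w_{ij}^2-\alpha^2)=w_{ij}(1+w_{ji}^2-\beta^2)$. Substituting Eqn.~\eqref{eq:M} and multiplying by $\tau_i\tau_j$, we find that Eqn.~\eqref{eq:square} is equivalent to
\[
M_{ij}\bigg[(z_i-z_j)(1-M_{ij}^2)-\Big(\sum_{k\ne i,j}M_{ik}\tau_k\sigma_k\Big)^2+\Big(\sum_{k\ne i,j}M_{jk}\tau_k\sigma_k\Big)^2\bigg]=0 .
\]
The functions $1$ and $\sigma_k\sigma_{k'}$ with $k<k'$ are linearly independent. So Eqn.~\eqref{eq:square} holds for all $S$ if and only if either $M_{ij}=0$ or both of the following hold:
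\begin{align}
M_{ik}M_{ik'}&=M_{jk}M_{jk'}\qquad\text{for all distinct }k,k'\notin\{i,j\},\label{eq:A}\\
(z_i-z_j)(1-M_{ij}^2)&=\sum_{k\ne i,j}z_k\,(M_{ik}^2-M_{jk}^2).\label{eq:B}
\end{align}

\paragraph{Step 4: the blocks.} Join $i,j\in[d]$ when $M_{ij}\ne0$, and let $C$ be a connected component of this graph. Put $N(i)=\{k\ne i:M_{ik}\ne0\}$, which may contain $0$.

Suppose first that $|N(i)|\le2$ for all $i\in C$. Then $C$ is a path or a cycle, and $\mu$ is finite by Eqn.~\eqref{eq:positive} and $d\ge4$. If $i$ has two neighbors in $C$, then $w_{i0}=0$. In that case $\artanh b_i$ is an odd function of two signs, hence linear in them. Otherwise $\artanh b_i$ depends on at most one sign, hence is affine in it. Call the coefficients $J_{ik}$. Since $2\artanh b_i(S)=\log\mu(S\cup i)-\log\mu(S)$, we get $4J_{ij}=\Delta_{\{i,j\}}(\log\mu)(\emptyset)=4J_{ji}$. This is form (a).

Suppose now that $|N(i)|\ge3$ for some $i\in C$, and let $j\in C$ be a neighbor of $i$. For each $k\in N(i)\setminus j$, choose $k'\in N(i)\setminus\{j,k\}$. Eqn.~\eqref{eq:A} gives $k\in N(j)$. Thus $|N(j)|\ge3$, and exchanging the roles of $i$ and $j$ gives $N(i)\cup i=N(j)\cup j$. By connectivity, this is the same set $\bar C$ for all members of $C$. It equals $C$ or $C\cup0$, and $|\bar C|\ge4$.

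\paragraph{Step 5: the case $|\bar C|\ge5$.} For $i,j\in C$ there are at least three ratios $M_{ik}/M_{jk}$ with $k\in\bar C\setminus\{i,j\}$. By Eqn.~\eqref{eq:A}, any two of them have product $1$. They are therefore all equal to one sign $\varepsilon_{ij}$. The right side of Eqn.~\eqref{eq:B} vanishes, so $\tau_i=\tau_j$. Hence $w_{ij}=w_{ji}$ and $w_{ik}=\varepsilon_{ij}w_{jk}$.

Fix $o\in C$. Put $\varepsilon_o=\varepsilon_0=1$, $\varepsilon_j=\varepsilon_{oj}$ for $j\in C\setminus o$, and $w'_{jk}=\varepsilon_j\varepsilon_kw_{jk}$. Then $w'_{jk}=w'_{ok}$ for $k\in\bar C\setminus\{o,j\}$. In particular, $w'_{j0}$ is a constant $c_0$, which is zero if $0\notin\bar C$. For distinct $j,k\in C\setminus o$ we get $w'_{ok}=w'_{jk}=w'_{kj}=w'_{oj}$. So all $w'_{jk}$ with $j,k\in C$ equal one constant $c$. This is form (b).

\paragraph{Step 6: the case $|\bar C|=4$.} Relabel so that $\bar C=\{1,2,3,*\}$, where $*$ is $0$ or $4$. In this step $\{i,j,k\}=\{1,2,3\}$. Put $c_i=M_{jk}\ne0$ and $A_i=1-c_i^2>0$. Eqn.~\eqref{eq:A} reads $c_jM_{i*}=c_iM_{j*}$, so $M_{i*}=\lambda c_i$ for a constant $\lambda$. With $\eta=\lambda\tau_*$,
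\[
\tau_ib_i=c_i\eta\,\sigma_*+c_k\tau_j\sigma_j+c_j\tau_k\sigma_k .
\]
Eqn.~\eqref{eq:B} reads $(z_i-z_j)A_k=(z_k-\eta^2)(A_i-A_j)$. Writing $z_i=\eta^2+\theta_iA_i$ turns it into
\begin{equation}\label{eq:theta}
A_i(\theta_i-\theta_k)=A_j(\theta_j-\theta_k).
\end{equation}
Choose the labels so that $\theta_i\le\theta_k\le\theta_j$. The left side is at most $0$ and the right side is at least $0$, so all three $\theta$'s equal one number $\theta$. If $*=0$, this is form (c).

If $*=4$, Eqn.~\eqref{eq:A} for the pair $(i,4)$ gives $c_jc_k=\lambda^2c_jc_k$. So $\lambda=\pm1$ and $\eta^2=z_4$. Eqn.~\eqref{eq:B} for the same pair gives $(z_i-z_4)A_i=(z_j-z_k)(A_j-A_k)$, that is,
\[
\theta A_i^2=\theta(A_j-A_k)^2 .
\]
When $A_i$ is the largest of the three, $A_i>|A_j-A_k|$. Hence $\theta=0$ and $\tau_1=\tau_2=\tau_3=\tau_4$. We conclude that $w_{jk}=w_{kj}=c_i$ and $w_{i4}=w_{4i}=\lambda c_i$. This is form (d) with $\varepsilon=(1,1,1,\lambda)$.

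\subsubsection{Existence and Infinite Weights}

Consider any system of the listed forms with values in $(-1,1)$. We first check Eqn.~\eqref{eq:square}. It is trivial when $i$ and $j$ lie in different blocks. In a block of type (a), it holds because the $b_i$ are the conditional means of the weight $\exp(\sum_iJ_{i0}\sigma_i+\sum_{\text{edges }ij}J_{ij}\sigma_i\sigma_j)$. For types (b) and (d), Eqns.~\eqref{eq:A} and \eqref{eq:B} hold with $\tau\equiv1$ and $M=w$. For type (c), they hold with $M_{jk}=c_i$ and $M_{i0}=\eta c_i$, by the computation leading to Eqn.~\eqref{eq:theta}.

Now put $\mu(\emptyset)=1$. Define $\mu(S)$ by adding the elements of $S$ one at a time, multiplying by $\pi_i(T)/(1-\pi_i(T))$ when $i$ is added to $T$. By Eqn.~\eqref{eq:square}, exchanging two consecutive elements does not change the result, so $\mu$ is well defined. It has the prescribed $b_i$, and it is clearly the only such weight up to scale. Adding the elements block by block shows that it is a product over the blocks.

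Finally, suppose that $d\ge5$, the dummy axiom holds, and $\mu$ takes the value $\infty$. By Eqn.~\eqref{eq:positive}, $[d]$ is a single block, necessarily of type (b), and $\varepsilon_i\varepsilon_jc>0$ for all $i\ne j$. Some two signs agree, so $c>0$, and then all signs agree. Absorbing the common sign into $c_0$, we obtain
\begin{equation}\label{eq:polya}
b_i(S)=c_0+c\,(2|S|-d+1).
\end{equation}
On free pairs, $\mu(S\cup i)/\mu(S)$ thus depends only on $|S|$. The free pairs connect the unconstrained coalitions, so $\mu(S)$ depends only on $|S|$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We first treat a family weighted by $\mu$, with any loss function $L$ and any $1\le\ell\le d-2$.

\paragraph{Sufficient condition:} For $\mu\propto\muS$ we have $\pi_i(S)=|S|/(d-1)$ for all $S\subseteq[d]\setminus i$, including the two extreme sets. This function is affine, so Proposition~\ref{pro:affine} gives the dummy axiom at all orders up to $d-2$. At orders $d-1$ and $d$, a value function with a dummy is its own fit, so the axiom holds there too. Efficiency is imposed by the constraints. If a transposition of features fixes $v$, it preserves the problem \eqref{eq:index} and hence fixes its unique minimizer. This gives symmetry at every order.

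\paragraph{Necessary condition:} Assume dummy and efficiency at order $\ell$. Proposition~\ref{pro:eff} gives $\mu(\emptyset)=\mu([d])=\infty$. So Eqn.~\eqref{eq:polya} holds, with $b_i(\emptyset)=-1$ and $b_i([d]\setminus i)=1$. These two values force $c_0=0$ and $c=1/(d-1)$. Thus, on every free pair,
\[
\frac{\mu(S\cup i)}{\mu(S)}=\frac{|S|}{d-1-|S|}=\frac{\muS(S\cup i)}{\muS(S)},
\]
and connectivity gives $\mu\propto\muS$.

\paragraph{The three statements:} Part (i) is the case $L(t)=t^2$. Part (ii) follows from (i) and Proposition~\ref{pro:linear}. Part (iii) has just been proved for weighted families, and for $\ell\le d-3$ Proposition~\ref{pro:common} shows that no other family satisfies the dummy axiom. \qed

\subsection{Proof of Theorem \ref{thm:small}}

By Proposition~\ref{pro:eff} we may assume $\mu(\emptyset)=\mu([d])=\infty$. By Proposition~\ref{pro:affine} it remains to decide when all $\pi_i$ are affine. Throughout, $\{i,j,k\}=\{1,2,3\}$.

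Let $d=3$. Since $\pi_i(\emptyset)=0$ and $\pi_i(\{j,k\})=1$, the function $\pi_i$ is affine exactly when $\pi_i(\{j\})+\pi_i(\{k\})=1$. With $\rho_i=\mu(\{j,k\})/\mu(\{i\})$, this says $\rho_j\rho_k=1$. The only positive solution of these three equations is $\rho_1=\rho_2=\rho_3=1$.

Let $d=4$, and suppose the $\pi_n$, $n\in[4]$, are affine. Their extreme values give $w_{n0}=0$ and $\sum_{n'\in[4]\setminus n}w_{nn'}=1$, so that $\pi_n(S)=\sum_{n'\in S}w_{nn'}$. By Eqn.~\eqref{eq:positive}, Step 6 applies with $*=4$ and $\lambda=1$. Hence $w$ is symmetric, with $w_{jk}=w_{i4}=c_i>0$ and $c_1+c_2+c_3=1$.

For such $w$, the weights in the statement are $1$ on sets of odd size and $w_{nn'}/(1-w_{nn'})$ on $\{n,n'\}$. For distinct $n,n',n''$ they give
\[
\pi_n(\{n'\})=w_{nn'},\qquad \pi_n(\{n',n''\})=1-w_{n'n''}=w_{nn'}+w_{nn''}.
\]
They therefore realize exactly these affine functions. By connectivity, they are the only weights that do so, up to scale. \qed

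\subsection{Proof of Theorem \ref{thm:formula}}

Put $n=\ell-s$ and $F(x)=x^\ell(1-x)^{\ell-1}$. Rodrigues' formula states that
\[
n!\,x^\alpha(1-x)^\beta P_n^{(\alpha,\beta)}(1-2x)=\frac{d^n}{dx^n}\big[x^{n+\alpha}(1-x)^{n+\beta}\big].
\]
Together with the Leibniz rule, it gives
\begin{equation}\label{eq:kappa}
\kappa_{\ell,s}(x)=C_{\ell,s}\frac{F^{(n)}(x)}{n!\,x}=C_{\ell,s}\sum_{j=0}^n(-1)^j\binom{\ell}{s+j}\binom{\ell-1}{j}x^{s+j-1}(1-x)^{\ell-1-j}.
\end{equation}
Differentiating the two expressions in Eqn.~\eqref{eq:mle} gives
\begin{equation}\label{eq:diag}
\Delta_Sg(x,\dots,x)=\sum_{R\supseteq S}a(v,R)\,x^{|R|-s}=\sum_{T\subseteq[d]\setminus S}x^{|T|}(1-x)^{d-s-|T|}\Delta_Sv(T).
\end{equation}
For an integer $r\ge s$, integrate $x^{r-s-1}F^{(n)}(x)$ by parts $n$ times. Each boundary term is $O(x^r)$ at $0$ and $O((1-x)^s)$ at $1$, so it vanishes. The remaining integral is $\int_0^1x^{r-1}(1-x)^{\ell-1}dx$, and we obtain
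\[
\int_0^1x^{r-s}\kappa_{\ell,s}(x)\,dx=\frac{(-1)^n}{n!}\,\frac{(\ell+s-1)!\,(r-1)!}{(s-1)!\,(r+\ell-1)!}\prod_{j=1}^n(r-s-j).
\]
This equals $1$ for $r=s$ and $0$ for $s<r\le\ell$. For $r>\ell$ it equals
\[
(-1)^{\ell-s}\frac{(\ell+s-1)!\,(r-1)!\,(r-s-1)!}{(s-1)!\,(\ell-s)!\,(r+\ell-1)!\,(r-\ell-1)!}
=(-1)^{\ell-s}\frac{s}{\ell+s}\binom{\ell}{s}\frac{\binom{r-1}{\ell}}{\binom{r+\ell-1}{\ell+s}} .
\]
These are the coefficients of $a(v,R)$, $|R|=r$, in Eqn.~\eqref{eq:mobius}. The first expression in Eqn.~\eqref{eq:diag} therefore yields the integral formula. The second expression shows that the coefficient of $\Delta_Sv(T)$, $|T|=t$, is $\int_0^1x^t(1-x)^{d-s-t}\kappa_{\ell,s}(x)\,dx$. Inserting the sum from Eqn.~\eqref{eq:kappa} and evaluating the beta integrals gives $p_t^{\ell,s}$. \qed

\end{document}
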